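# A note on the gradient precision needed by limited-memory SR1 trust-region methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable-precision trust-region method of Gratton and Toint (2020) is analysed for bounded Hessian approximations, but it is run with limited-memory SR1 matrices built from inexact gradients. This note determines how accurate those gradients must be. With $m$ stored pairs and the usual skipping tolerance $r$, the largest safe relative error is of order $r^{a_m}$ as $r\to0$, where $a_m$ is a piecewise linear interpolant of $\log_2(m+1)$. Below this level the $O(\epsilon^{-2})$ complexity bound holds with no assumption on the updated matrices. Above it the method can stall on $\frac12\|x\|^2$. The main tool is a sharp, dimension-free bound showing that SR1 matrices grow only polynomially with the number of updates.

## 1 Motivation and objectives

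Trust-region methods tolerate large relative errors in the gradient [2, 3, 7]. Gratton and Toint [9] exploit this to save energy. Their algorithm TR1DA asks only for a few correct digits of each gradient, and it finds an $\epsilon$-critical point in $O(\epsilon^{-2})$ iterations provided the Hessian approximations $H_k$ stay bounded. In their experiments, $H_k$ is a limited-memory symmetric rank-one (SR1) matrix computed from 15 differences of those same inexact gradients.

This creates a feedback that the boundedness assumption hides. A relative error $\omega$ in a gradient $g$, divided by the length of a step $s$, looks like a curvature $\omega\|g\|/\|s\|$. The update amplifies this false curvature, the steps become shorter, and the next error looks larger still. We therefore ask: *how many digits must the gradients have if they are also used to build the Hessian approximation?*

We have not found this question in the literature. Further multi-precision methods are developed in [5, 12]. Trust-region theory allows $\|H_k\|$ to grow at a prescribed, at most linear, rate [11, 14], but the feedback can produce geometric growth. The closest work on inexact secant pairs [15, 17] treats BFGS with bounded absolute errors, and modifies the method by lengthening the differencing interval. For SR1 with skipping tolerance $r$, the dimension-free estimates known to us lose a factor of order $1/r$ at each update [1, 6]. They would lead to a requirement of about $m\log(1/r)$ digits for memory $m$.

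Our purpose is to show that the true requirement is about $\log_2(m+1)\log(1/r)$ digits, and to give the exact coefficient of $\log(1/r)$ for every $m$. This number is sufficient whatever the objective function, the dimension and $\epsilon$.

Section 2 describes the algorithm, Section 3 states and discusses the results, and Section 4 lists their limits. All proofs are in the Appendix.

## 2 Secant Updates with Dynamic Accuracy

We minimize a smooth, possibly nonconvex, function $f:\mathbb R^n\to\mathbb R$. Norms are Euclidean, and $g_k=\nabla f(x_k)$. As in [9], the algorithm chooses a tolerance $\omega_k$ and receives a vector $\bar g_k$ with

$$\|\bar g_k-g_k\|\le\omega_k\|\bar g_k\|. \tag{2.1}$$

All other linear algebra is assumed exact.

Given a symmetric matrix $H$ and a pair $(s,y)$ with $s\neq0$, let $u=y-Hs$. The *SR1 update with tolerance* $r\in(0,1)$ is

$$H^+=H+\frac{uu^T}{u^Ts}\quad\text{if } u\ne0 \text{ and } |u^Ts|\ge r\|u\|\,\|s\|,\qquad H^+=H\quad\text{otherwise}. \tag{2.2}$$

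This is the rule of [13, Section 8.2], the reference given for SR1 in [9], where $r=10^{-8}$ is suggested.

> **Algorithm 2.1: TR1DA with limited-memory SR1 updates**
>
> **Step 0: Initialization.** The data are $x_0$, $\Delta_0>0$, a symmetric $H_0$, a memory $m\ge1$, $r\in(0,1)$, $\epsilon\in(0,1]$, and positive constants with
> $$2\eta_0<\eta_1\le\eta_2<1,\qquad \gamma_1\le\gamma_2<1<\gamma,\qquad \zeta:=1-\eta_2-2\eta_0-2\kappa_g>0.$$
> Obtain $\bar g_0$ with $\omega_0\le\kappa_g$ and set $k=0$.
>
> **Step 1: Termination.** Stop if $\|\bar g_k\|\le\epsilon/(1+\kappa_g)$.
>
> **Step 2: Step.** Find $s_k$ with $\|s_k\|\le\Delta_k$ whose model decrease satisfies
> $$\delta_k:=-\bar g_k^Ts_k-\tfrac12s_k^TH_ks_k\ \ge\ \tfrac12\|\bar g_k\|\min\Big[\frac{\|\bar g_k\|}{1+\|H_k\|},\Delta_k\Big]. \tag{2.3}$$
>
> **Step 3: Function values.** Obtain $f_k$ and $f_k^+$ within $\eta_0\delta_k$ of $f(x_k)$ and $f(x_k+s_k)$, respectively. Set $\rho_k=(f_k-f_k^+)/\delta_k$.
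>
> **Step 4: Acceptance and update.** If $\rho_k<\eta_1$, keep the iterate, its gradient and tolerance, and the matrix. Otherwise the iteration is *successful*. Set $x_{k+1}=x_k+s_k$, obtain $\bar g_{k+1}$ with $\omega_{k+1}\le\kappa_g$, and store the pair $(s_k,y_k)$, where $y_k=\bar g_{k+1}-\bar g_k$. Compute $H_{k+1}$ from $H_0$ by applying (2.2) with the last $m$ stored pairs (all of them if there are fewer), oldest first.
>
> **Step 5: Radius.** Set $\Delta_{k+1}=\gamma\Delta_k$ if $\rho_k\ge\eta_2$. Choose $\Delta_{k+1}\in[\gamma_2\Delta_k,\Delta_k]$ if $\eta_1\le\rho_k<\eta_2$, and $\Delta_{k+1}\in[\gamma_1\Delta_k,\gamma_2\Delta_k]$ if $\rho_k<\eta_1$. Increase $k$ by one and return to Step 1.

This is TR1DA with a fixed expansion factor $\gamma$ and an explicit rule for $H_k$. The details of the limited-memory update are not given in [9], and Step 4 is our reading of it. By (2.1), $\|g_k\|\le\epsilon$ at termination.

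## 3 The Precision Threshold

For an integer $m\ge0$, define

$$a_m=\ell-1+\frac{m+1}{2^\ell},\qquad\text{where }\ \ell=\lfloor\log_2(m+1)\rfloor. \tag{3.1}$$

Thus $a_m=\log_2(m+1)$ when $m+1$ is a power of two, and $a_m$ is linear in between. In particular $a_m\le\log_2(m+1)$.

Our first result concerns the update alone.

**Theorem 3.1.** *Suppose that $\|H_0\|\le\nu$, and apply (2.2) successively with at most $m$ pairs, each satisfying $\|y\|\le\nu\|s\|$. In any dimension, the resulting matrix has norm at most $A\nu$, where*

$$A=22\,(8/r)^{a_m}. \tag{3.2}$$

*If $r\le\frac18$, the norm $(2r)^{-a_m}\nu$ is attained in dimension $m+1$.*

A single update can multiply the norm by $1/r$, so the logarithmic exponent needs some explanation. Roughly, a large gain uses up two eigenvalues $h_1$ and $-h_2$ and creates one of size $\sqrt{h_1h_2}/r$. Gaining a further factor $1/r$ therefore takes twice as many updates.

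For exact $L$-Lipschitz gradients and unlimited memory, the theorem bounds the norm after $k$ updates by $22\max[\|H_0\|,L]\,(k+1)^{\log_2(8/r)}$. The usual argument gives a multiple of $(1+1/r)^k$.

We can now remove the boundedness assumption. Set

$$\omega_*=\frac{\zeta\gamma_1}{144A}. \tag{3.3}$$

**Theorem 3.2.** *Suppose that $\nabla f$ is $L$-Lipschitz, that $f\ge f_{\rm low}$, and that at most $J\geq0$ gradient evaluations use a tolerance larger than $\omega_*$. Let $B=\omega_*^{-2J}B_0$, where*

$$B_0=\max\Big[2+2L+2A(\|H_0\|+2L),\ \frac{\|g_0\|}{\Delta_0},\ \frac{L}{\gamma-1}\Big].$$

*Then $\|H_k\|\le B$ for all $k$. Algorithm 2.1 stops after at most*

$$\frac{27B\,(f(x_0)-f_{\rm low})}{\zeta\gamma_1(\eta_1-2\eta_0)}\cdot\frac1{\epsilon^2} \tag{3.4}$$

*successful iterations, and after $O(\epsilon^{-2})$ iterations in total.*

The exponent of $r$ in (3.3) cannot be improved. This remains true for a perfectly conditioned quadratic with exact function values, the exact Hessian as $H_0$, and nearly optimal steps. We call a step *$\tau$-optimal* if it achieves at least a fraction $\tau$ of the largest model decrease in the trust region.

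**Theorem 3.3.** *Let $f(x)=\frac12\|x\|^2$, $H_0=I$ and $\omega\in(0,\kappa_g]$. Suppose that one of the following holds.*

*(a) $n=m+2$, $\max[\eta_1,\frac12]\le\tau<1$, and*

$$q^{\,a_m-a_{\lfloor m/2\rfloor}}\ge D,\qquad \omega\ge mD\,q^{-a_m}, \tag{3.5}$$

*where*

$$\theta=\frac{1-\tau}{4+3\tau},\qquad q=\frac{\sqrt\theta}{2r},\qquad D=\frac{16\gamma^{2m+1}}{\eta_1\theta}.$$

*(b) $n=2$, $\tau=1$, and $\omega\ge32\gamma^{m+1}r/\eta_1$.*

*Then, for every $\Delta_0$ and every $x_0$ of sufficiently large norm, Algorithm 2.1 has a run with $\omega_k=\omega$, exact function values and $\tau$-optimal steps that never terminates. Its iterates converge to a point where $\|\nabla f\|\ge\frac12\|x_0\|$.*

The exponent $a_m-a_{\lfloor m/2\rfloor}$ lies in $[\frac12,1]$ and equals 1 for odd $m$. The first condition in (3.5) therefore only asks that $r$ be small.

Call $\omega\in(0,\kappa_g]$ *safe* if every run with all $\omega_k\le\omega$ terminates, for every $n$, $x_0$, $\Delta_0$, $H_0$, $\epsilon$ and every $f$ as in Theorem 3.2. Let $\omega_{\rm crit}$ be the supremum of the safe values. Theorem 3.2 with $J=0$ and Theorem 3.3(a) answer our question.

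**Corollary 3.4.** *For fixed $m$ and fixed trust-region constants,*

$$\omega_{\rm crit}=\Theta(r^{a_m})\qquad\text{as } r\to0.$$

If $\gamma\le1+1/m$, then $\gamma^{2m+1}\le e^3$, and the same two theorems give

$$\log(1/\omega_{\rm crit})=a_m\log(1/r)+O(\log(m+1))$$

uniformly in $m$, for all $r$ below a constant. Table 3.1 shows the leading term.

| $m$ | 1 | 2 | 3 | 5 | 7 | 10 | 15 | 31 |
|---|---|---|---|---|---|---|---|---|
| $a_m$ | 1 | 1.5 | 2 | 2.5 | 3 | 3.375 | 4 | 5 |
| $a_m\log_{10}(1/r)$ | 8 | 12 | 16 | 20 | 24 | 27 | 32 | 40 |
| $m\log_{10}(1/r)$ | 8 | 16 | 24 | 40 | 56 | 80 | 120 | 248 |

*Table 3.1: Decimal digits for $r=10^{-8}$, ignoring terms independent of $r$. The last row is what the exponential estimate would ask for.*

We draw four consequences.

1. Double precision is not safe in the worst case. Take $m=15$, $r=10^{-8}$, $\gamma=1.25$, $\eta_1=0.1$ and $\tau=\frac12$. Then $q>1.5\cdot10^7$ and $D<1.8\cdot10^6$, so (3.5) holds with $\omega=10^{-21}$.

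2. The accuracy rule of the variant iLMQN-a in [9], namely $\omega_k=\frac12\kappa_g$, does not guarantee convergence when $r$ is small. By Theorem 3.3(b), it can fail in two variables with exactly solved subproblems.

3. The rule of the variant iLMQN-b does guarantee convergence, provided the requested accuracy is delivered. It enforces $\omega_{k+1}\le\eta_0\delta_k$ at successful iterations. Each of these decreases $f$ by at least $(\eta_1-2\eta_0)\delta_k$, so the tolerances have a bounded sum. Theorem 3.2 then applies with
$$J\le1+\frac{\eta_0(f(x_0)-f_{\rm low})}{(\eta_1-2\eta_0)\,\omega_*}.$$
The resulting constant is very large, but it is independent of $\epsilon$.

4. The precision requirement disappears if Step 4 is changed in the spirit of the noise control of [15]. Store a pair only if $\|y_k\|\ge2(\omega_k\|\bar g_k\|+\omega_{k+1}\|\bar g_{k+1}\|)$. Stored pairs then satisfy $\|y_k\|\le2L\|s_k\|$, and Theorem 3.1 gives $\|H_k\|\le A\max[\|H_0\|,2L]$ for all admissible tolerances.

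## 4 Conclusions and Perspectives

We have determined the order of the gradient accuracy that TR1DA needs when its limited-memory SR1 matrices are built from the inexact gradients themselves. A fixed number of digits is enough, and the coefficient of $\log(1/r)$ in this number grows only logarithmically with the memory. It is nevertheless far more than the few digits that suffice when boundedness is assumed.

These are worst-case results. The errors in Theorem 3.3 are chosen deliberately, so the theorem does not conflict with the good behaviour observed in [9] under random perturbations. The matching counterexample allows steps arbitrarily close to optimal, but not exactly optimal ones. If every subproblem is solved exactly, our results only place the threshold between the orders $r^{a_m}$ and $r$. Closing this gap for $m\geq 2$, and treating random errors, remain open.

## Appendix: Growth and Complexity Theory for the SR1 Variant

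### Growth of the matrices

After a shift, an SR1 update is a step of symmetric Gaussian elimination, or Wedderburn rank reduction [4]. Using determinants to limit growth in elimination goes back to Wilkinson [16]; see also [8]. Here we combine a determinant identity with a function of the eigenvalues that counts how many updates they have cost.

We use the interlacing theorem [10, Section 4.3]. If $\lambda_1\ge\dots\ge\lambda_n$ and $\lambda_1^+\ge\dots\ge\lambda_n^+$ are the eigenvalues of a symmetric $M$ and of $M+vv^T$, then

$$\lambda_1^+\ge\lambda_1\ge\lambda_2^+\ge\dots\ge\lambda_n^+\ge\lambda_n,\qquad \sum_i(\lambda_i^+-\lambda_i)=\|v\|^2. \tag{A.1}$$

Let $R=8/r$. Let $\psi$ be the continuous function on $[0,\infty)$ that vanishes on $[0,8]$ and whose right derivative satisfies

$$t\,\psi'(t)=\frac{2^j}{\ln R}\qquad\text{for } 8R^j\le t<8R^{j+1},\quad j=0,1,\dots$$

The map $\alpha\mapsto\psi(8R^\alpha)$ equals $2^j-1$ at each integer $j\geq0$ and is linear in between. Hence

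$$\psi(8R^{a_m})=m,\qquad \psi(Rt)\le2\psi(t)+1\quad(t\ge0). \tag{A.2}$$

The function $t\psi'(t)$ is nondecreasing, so $\psi$ is convex as a function of $\ln t$. Since $2^j/R^j$ decreases with $j$, we also have

$$\psi'(t)\le\frac1{8\ln R}\quad(t\ge0),\qquad \psi'(t)\le2\psi'(V)\quad(t\ge V\ge8). \tag{A.3}$$

For symmetric $M$, define $\Psi(M)=\sum_i\psi(|\lambda_i(M)|)$.

**Lemma A.1.** *Let $M$ be symmetric, $\|s\|=1$ and $|s^TMs|\ge r\|Ms\|>0$. Then*

$$M^+=M-\frac{Mss^TM}{s^TMs}\qquad\text{satisfies}\qquad\Psi(M^+)\le\Psi(M)+1.$$

**Proof.** Both matrices vanish on the kernel of $M$. Replacing $s$ by its normalized projection on the range of $M$ leaves $M^+$ unchanged and does not decrease $|s^TMs|/\|Ms\|$. We may thus assume that $M$ is nonsingular. Changing its sign if necessary, we may also assume that $s^TMs=-c<0$. Then $M^+-M$ is positive semidefinite of rank one, with trace

$$U=\|Ms\|^2/c\le c/r^2. \tag{A.4}$$

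Take an orthonormal basis beginning with $s$. In it $M^+={\rm diag}(0,S)$, where $S$ is the Schur complement of the entry $-c$ in $M$. So $M$ is congruent to ${\rm diag}(-c,S)$, and $|\det M|=c\,|\det S|$. If $M$ has $p$ positive eigenvalues, then so has $S$, by Sylvester's law of inertia. In the notation of (A.1), this gives $\lambda_{p+1}^+=0$. Put

$$b=|\lambda_{p+1}|,\qquad \beta=b\prod_{i\ge p+2}\frac{|\lambda_i|}{|\lambda_i^+|}.$$

The determinant identity becomes $\prod_{i\le p}\lambda_i^+/\lambda_i=\beta/c$.

Now consider the sets

$$\mathcal P=\bigcup_{i\le p}[\lambda_i,\lambda_i^+],\qquad \mathcal N=\bigcup_{i\ge p+2}\big[\,|\lambda_i^+|,|\lambda_i|\,\big].$$

By (A.1), the intervals in each union have disjoint interiors, $\mathcal P$ has length at most $U$, and $\mathcal N\subset[b,\infty)$. For the measure $dt/t$, the sizes of $\mathcal P$ and $\mathcal N$ are $\ln(\beta/c)$ and $\ln(\beta/b)$. Moreover,

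$$\Psi(M^+)-\Psi(M)=\int_{\mathcal P}\psi'(t)\,dt-\psi(b)-\int_{\mathcal N}\psi'(t)\,dt. \tag{A.5}$$

Let $V=\max[U,8]$. Recall that $t\psi'(t)$ is nondecreasing. Among subsets of $[b,\infty)$ of given measure $dt/t$, the integral of $\psi'$ is therefore smallest for an interval starting at $b$. Among subsets of $(0,V]$, it is largest for an interval ending at $V$. Hence

$$\int_{\mathcal N}\psi'\ge\psi(\beta)-\psi(b),\qquad \int_{\mathcal P\cap(0,V]}\psi'\le\psi(V)-\psi(Vc/\beta).$$

For the rest of $\mathcal P$, (A.3) and $\ln8>2$ give

$$\int_{\mathcal P\cap(V,\infty)}\psi'\le2V\psi'(V)\le\psi(8V)-\psi(V).$$

Substituting these bounds in (A.5), we obtain

$$\Psi(M^+)-\Psi(M)\le\psi(8V)-\psi(Vc/\beta)-\psi(\beta).$$

If $V=8$, the right side is at most $\psi(8R)=1$. If $V=U$, convexity in $\ln t$ and (A.4) give

$$\psi(Uc/\beta)+\psi(\beta)\ge2\psi(\sqrt{Uc})\ge2\psi(rU).$$

The right side is then at most $\psi(R\,rU)-2\psi(rU)$, which is at most 1 by (A.2). $\square$

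The next lemma constructs the extremal sequences.

**Lemma A.2.** *Let $q\ge4$ and $m\ge1$. There are pairs $(\sigma_j,z_j)$, $j=1,\dots,m$, in $\mathbb R^{m+1}$, with $\|\sigma_j\|=1$ and $\|z_j\|\le1$, that have the following property. Starting from $K_0=0$, all $m$ updates pass the test in (2.2) with tolerance $1/(2q)$, and the resulting matrices satisfy*

$$\lambda_{\max}(K_m)=\|K_m\|=q^{a_m},\qquad \|K_j\|\le q^{a_{\lfloor m/2\rfloor}}\quad(j<m).$$

**Proof.** We use induction on $m$. Let $m_1=\lfloor m/2\rfloor$, $m_2=m-1-m_1$ and $h_i=q^{a_{m_i}}$. From (3.1),

$$a_m=1+\tfrac12(a_{m_1}+a_{m_2}),\qquad 0\le a_{m_1}-a_{m_2}\le1.$$

Hence $h:=q^{a_m}=q\sqrt{h_1h_2}\ge\sqrt q\,h_1\ge h_1+1$.

Split $\mathbb R^{m+1}$ into orthogonal subspaces $W_1$ and $W_2$ of dimensions $m_1+1$ and $m_2+1$. Apply the sequence of length $m_1$ in $W_1$. Then apply the sequence of length $m_2$ in $W_2$, with its vectors $z_j$ negated. A sequence of length zero is empty. The two blocks do not interact, and all matrices up to $K_{m-1}$ have norm at most $h_1$.

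If $m_i\ge1$, let $v_i\in W_i$ be a unit eigenvector of $K_{m-1}$ for the eigenvalue $(-1)^{i-1}h_i$. If $m_i=0$, let $v_i$ be a unit vector spanning $W_i$, and note that $h_i=1$. Set

$$E=\sum_{i:\,m_i=0}(-1)^iv_iv_i^T,\qquad M=K_{m-1}-E.$$

In all cases $\|E\|\le1$, $Mv_1=h_1v_1$ and $Mv_2=-h_2v_2$.

Let $P$ be the plane spanned by $v_1$ and $v_2$. For $c\in(0,h_2]$, choose a unit vector $\sigma_m\in P$, depending continuously on $c$, with $\sigma_m^TM\sigma_m=-c$. Take $z_m=E\sigma_m$, so that $z_m-K_{m-1}\sigma_m=-M\sigma_m$. On $P$ we have $M^2=(h_1-h_2)M+h_1h_2I$, and therefore

$$\|M\sigma_m\|^2=h_1h_2-(h_1-h_2)c\le h_1h_2.$$

The test is thus passed whenever $c\ge c_0:=\sqrt{h_1h_2}/(2q)$, and $c_0\le h_2$.

The update changes nothing on $P^\perp$. On $P$ it gives $K_m=E+M^+$, where $M^+$ is as in Lemma A.1 and has eigenvalues $0$ and $h_1h_2/c$. The smaller eigenvalue of $K_m$ on $P$ lies in $[-1,1]$. The larger one is at most $h_1+1\le h$ for $c=h_2$, and at least $2h-1\ge h$ for $c=c_0$. By continuity it equals $h$ for some $c\in[c_0,h_2]$. $\square$

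**Proof of Theorem 3.1.** By scaling, assume that $\nu=1$ and that every $s$ is a unit vector. Then $\Psi(H_0)=0$.

Consider an update that is not skipped. There is a symmetric $E$ of rank at most two with $Es=y$ and $\|E\|\le1$. If $y$ is parallel to $s$, take a multiple of $ss^T$. Otherwise take $\|y\|$ times the reflection of the plane of $s$ and $y$ that maps $s$ to $y/\|y\|$, extended by zero.

With $M=H-E$ we have $u=-Ms$ and $H^+=M^++E$, and Lemma A.1 applies. By (A.1), adding or subtracting $E$ moves the eigenvalues by a total of at most 2. By (A.3), this changes $\Psi$ by at most $1/(4\ln R)$. Each update therefore increases $\Psi$ by at most $1+1/(2\ln R)$, and the final matrix $H$ satisfies

$$\psi(\|H\|)\le m+\frac m{2\ln R}.$$

For $t\ge8R^{a_m}$ we have $t\psi'(t)\ge2^\ell/\ln R>m/(2\ln R)$, with $\ell$ as in (3.1). Together with (A.2), this gives $\psi(8eR^{a_m})>m+m/(2\ln R)$. Thus $\|H\|\le8eR^{a_m}\le A$.

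The second statement is Lemma A.2 with $q=1/(2r)$. $\square$

### Convergence below the threshold

We now use the assumptions of Theorem 3.2.

**AS.1:** $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.

**AS.2:** $f(x)\ge f_{\rm low}$ for all $x$.

Since $\kappa_g<\frac12$, (2.1) implies

$$\tfrac12\|\bar g_k\|\le\|g_k\|\le\tfrac32\|\bar g_k\|. \tag{A.6}$$

The first lemma is the standard one of [7, 9].

**Lemma A.3.** *Under AS.1, if $(1+L+\|H_k\|)\Delta_k\le\zeta\|\bar g_k\|$, then $\rho_k\ge\eta_2$.*

**Proof.** By (2.3), $\delta_k\ge\frac12\|\bar g_k\|\Delta_k$. The true decrease $f(x_k)-f(x_k+s_k)$ differs from $\delta_k$ by at most $\kappa_g\|\bar g_k\|\Delta_k+\frac12(L+\|H_k\|)\Delta_k^2$. Adding the errors of Step 3 gives $|\rho_k-1|\le2\eta_0+2\kappa_g+\zeta=1-\eta_2$. $\square$

**Lemma A.4.** *Under AS.1, at a successful iteration and with $\hat\omega=\max[\omega_k,\omega_{k+1}]$,*

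$$\frac{\|y_k\|}{\|s_k\|}\le2L+12\hat\omega\max\Big[1+\|H_k\|,\ \frac{\|\bar g_k\|}{\Delta_k}\Big].$$

**Proof.** From (2.1) and $\|\bar g_{k+1}\|\le\|\bar g_k\|+\|y_k\|$, we get $(1-\hat\omega)\|y_k\|\le L\|s_k\|+2\hat\omega\|\bar g_k\|$. Hence

$$\|y_k\|\le2L\|s_k\|+4\hat\omega\|\bar g_k\|.$$

Let $d$ be the minimum in (2.3). If $\|s_k\|\le d$, then $\|H_k\|\|s_k\|\le\|\bar g_k\|$, and so $\frac12\|\bar g_k\|d\le\delta_k\le\frac32\|\bar g_k\|\|s_k\|$. Thus $\|s_k\|\ge d/3$ in all cases, and the bound follows. $\square$

**Proof of Theorem 3.2.** Call a pair *coarse* if its $\hat\omega$ exceeds $\omega_*$. There are at most $2J$ coarse pairs. Let $B_k=B_0\omega_*^{-j}$, where $j$ is the number of them formed before iteration $k$, and let $T_k=3B_k/(\zeta\gamma_1)$. Both sequences are nondecreasing, and $B_k\le B$. We prove by induction that

(i) $\|g_k\|/\Delta_k\le T_k$;

(ii) every pair formed before iteration $k$ satisfies $\|y\|/\|s\|\le2L+B_k/(2A)$;

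(iii) $1+L+\|H_k\|\le B_k$.

These statements hold for $k=0$. Assume them for $k$, and note that $\|g_{k+1}\|\le\|g_k\|+L\Delta_k$.

If $\rho_k\ge\eta_2$, then $\|g_{k+1}\|/\Delta_{k+1}\le(T_k+L)/\gamma\le T_k$, because $L\le(\gamma-1)B_0$. If $\rho_k<\eta_2$, then Lemma A.3 and (iii) give $\|\bar g_k\|/\Delta_k<B_k/\zeta$. By (A.6),

$$\frac{\|g_{k+1}\|}{\Delta_{k+1}}\le\frac1{\gamma_1}\Big(\frac{3B_k}{2\zeta}+L\Big)\le T_k.$$

This proves (i) for $k+1$.

If iteration $k$ forms a pair, then Lemma A.4, (i), (iii), (A.6) and (3.3) give

$$\frac{\|y_k\|}{\|s_k\|}\le2L+24\hat\omega T_k=2L+\frac{\hat\omega}{\omega_*}\cdot\frac{B_k}{2A}\le2L+\frac{B_{k+1}}{2A}.$$

This proves (ii) for $k+1$. Theorem 3.1 and the definition of $B_0$ now yield

$$\|H_{k+1}\|\le A(\|H_0\|+2L)+\tfrac12B_{k+1}\le B_{k+1}-1-L,$$

which completes the induction.

Let $T=3B/(\zeta\gamma_1)$. Before termination, $\|\bar g_k\|>\frac23\epsilon$. So (i), (iii), (A.6) and (2.3) give

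$$\Delta_k\ge\frac{\|\bar g_k\|}{2T}\ge\frac{\epsilon}{3T},\qquad \delta_k\ge\frac{\|\bar g_k\|^2}{4T}\ge\frac{\epsilon^2}{9T}.$$

A successful iteration decreases $f$ by at least $(\eta_1-2\eta_0)\delta_k$, so AS.2 gives (3.4).

After $N_S$ successful and $N_U$ unsuccessful iterations, the radius is at most $\Delta_0\gamma^{N_S}\gamma_2^{N_U}$. Before termination we therefore have

$$N_U\le\frac{N_S\ln\gamma+\ln(3T\Delta_0/\epsilon)}{|\ln\gamma_2|}=O(\epsilon^{-2}).\qquad\square$$

### Failure above the threshold

**Proof of Theorem 3.3.** In case (b), set $\theta=\frac1{11}$, so that $\theta\le\frac1{11}$ in both cases. Write $G=\|x_0\|$, $w=x_0/G$ and $e_k=\bar g_k-x_k$. Assume that

$$G>2,\qquad 2(2m+1)\gamma^m\Delta_0\le\theta G. \tag{A.7}$$

Call a pair *clean* if $y=s$. Such a pair leaves the matrix $I$ unchanged.

The run is a sequence of cycles. A cycle begins with $e_k=0$ and with only clean pairs among the last $m$, so that $H_k=I$. Taking $e_0=0$ starts the first cycle. Let $\Delta$ be the radius at the beginning of a cycle. We construct the cycle so that

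- it contains at most $2m+1$ successful iterations;
- its radii are at most $\gamma^m\Delta$, and its errors satisfy $\|e_k\|\le\frac12\omega G$;
- the next cycle begins with a radius at most $\frac12\Delta$.

By (A.7) and induction along the run, these properties ensure that

$$\|x_k-x_0\|\le\theta G,\qquad \Delta_k\le\theta G,\qquad \|\bar g_k\|\ge\tfrac12G. \tag{A.8}$$

Hence (2.1) holds with tolerance $\omega$, and Step 1 never stops the algorithm. The successful steps have summable lengths, so the iterates converge to a point of norm at least $(1-\theta)G$. It remains to construct a cycle. Set

$$h=\frac{16\gamma^{m+1}G}{\eta_1\Delta}\ge2.$$

*Creating false curvature in case (a).* The first condition in (3.5) implies $q\ge D\ge4$. Take the pairs and matrices of Lemma A.2 in the space $w^\perp$, extend the matrices by $K_jw=0$, and let $\mu=hq^{-a_m}$. At the $j$-th iteration of the cycle, for $j=1,\dots,m$, choose

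$$s_k=\Delta_k\big(-\sqrt{1-\theta}\;w+\sqrt\theta\;\sigma_j\big),\qquad e_{k+1}=e_k-\mu\sqrt\theta\,\Delta_kz_j.$$

Since $\Delta_k\le\gamma^m\Delta$ and $h\gamma^m\Delta=D\theta G$, the second condition in (3.5) bounds all these errors by $mDq^{-a_m}\theta G\le\omega\theta G$.

We show by induction that the $j$-th iteration is successful and produces the matrix $I-\mu K_j$. Suppose that $H_k=I-\mu K_{j-1}$. Lemma A.2, (3.5) and (A.8) give

$$\|H_k\|\Delta_k\le\theta G+D\theta G\,q^{\,a_{\lfloor m/2\rfloor}-a_m}\le2\theta G,\qquad \|\bar g_k-Gw\|\le2\theta G.$$

For any $s$ with $\|s\|\le\Delta_k$, both the model decrease and the true decrease therefore lie within $3\theta G\Delta_k$ of $-Gw^Ts$. At $s_k$ both are at least $(1-4\theta)G\Delta_k$, while no model decrease exceeds $(1+3\theta)G\Delta_k$. Since

$$\frac{1-4\theta}{1+3\theta}=\tau\ge\max[\eta_1,\tfrac12],$$

the step is $\tau$-optimal, satisfies (2.3), and is accepted.

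The last $m$ pairs now consist of clean pairs followed by the $j$ pairs of this cycle. The earlier ones reproduce $I-\mu K_{j-1}$. For the newest one, $y_k=s_k+e_{k+1}-e_k$, and so

$$u=-\mu\sqrt\theta\,\Delta_k\,(z_j-K_{j-1}\sigma_j).$$

This vector is orthogonal to $w$. Hence $|u^Ts_k|/(\|u\|\|s_k\|)\ge\sqrt\theta/(2q)=r$, and (2.2) gives $I-\mu K_j$. After $m$ iterations the matrix has the eigenvalue $1-\mu q^{a_m}=1-h$.

*Creating false curvature in case (b).* At the beginning of the cycle the model is exact, so its global minimizer $s_k=-\Delta x_k/\|x_k\|$ is accepted. Choose a unit vector $v$ with $v^Ts_k=-r\Delta$, and let $e_{k+1}=rh\Delta\,v$. Then

$$\|e_{k+1}\|=16\gamma^{m+1}rG/\eta_1\le\tfrac12\omega G.$$

We have $u=e_{k+1}$, the test in (2.2) is passed, and $H_{k+1}=I-hvv^T$. This matrix also has the eigenvalue $1-h$.

*Collapse of the radius.* For the rest of the cycle, in both cases, take global minimizers of the model in the trust region as steps, and return exact gradients at new iterates. Such steps satisfy (2.3) because they do at least as well as the Cauchy point [7, Theorem 6.3.1]. By Lemma A.3, every sequence of consecutive rejections is finite.

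Until the next acceptance, $H_k$ has the eigenvalue $1-h$. A step of length $\Delta_k$ along the corresponding eigenvector, with the appropriate sign, shows that

$$\delta_k\ge\tfrac12(h-1)\Delta_k^2\ge\tfrac14h\Delta_k^2.$$

The true decrease is at most $\|x_k\|\Delta_k\le2G\Delta_k$. That acceptance can therefore occur only when

$$\Delta_k\le\frac{8G}{\eta_1h}=\frac{\Delta}{2\gamma^{m+1}}.$$

*Clearing the memory.* After this acceptance, continue for $m$ more successful iterations. Their pairs are clean, so a new cycle can begin. Over these $m+1$ successful iterations the radius grows by a factor of at most $\gamma^{m+1}$, and it remains at most $\frac12\Delta$. The cycle thus has the three required properties. $\square$
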